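# A ONE-MATROID PROOF OF THE COST SCALING BOUND FOR THE INDEPENDENT ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a simple bipartite graph with $n$ vertices, integer arc costs of absolute value at most $C$, and a matroid of rank $r$ on each side. Fujishige and Zhang proved that an optimal $r$-independent assignment can be found in $O(\sqrt r\,n^2\log(rC))$ time, an independence test being counted as one step. We give a short, self-contained proof of this bound. Dualizing one of the matroids turns the problem into an auction with a single base and a single kind of bid. One comparison of old and new prices then bounds the number of bidders left over by the auction and shows that each of them has an augmenting path.

## 1. Introduction

The independent assignment problem of M. Iri and N. Tomizawa [11] asks for a cheapest bipartite matching of a given size whose end-vertices are independent in two given matroids. It contains both the ordinary assignment problem and weighted matroid intersection [3], [5]. S. Fujishige and X. Zhang [6] solved it in $O(\sqrt r\,n^2\log(rC))$ time under an independence oracle, by extending the scaling algorithm of J. B. Orlin and R. K. Ahuja [12].

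For weighted matroid intersection, scaling algorithms were also given by M. Shigeno and S. Iwata [13] and by H. N. Gabow and Y. Xu [8]. The simplest analysis we know is the weight-splitting one of [13], presented with short proofs by T.-W. Tu [15]; see also J. Blikstad and Tu [2]. A. Ene and H. L. Nguyen [4] recently reduced the number of independence queries by a randomized algorithm. The bounds in these papers depend on the size of the common ground set. In the usual reduction from independent assignment this set consists of the arcs, so those bounds do not directly yield the theorem of [6] for dense graphs.

We prove that theorem by working with one matroid, the direct sum of the right matroid and the dual of the left one. Each left vertex becomes a bidder that buys either a neighbor or itself. As in [6], [12] and [13], a scaling phase is an auction followed by shortest path augmentations. The simplifications are the following.

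- One bid replaces the relabeling and the three pushes of [6]. We keep one base and one price vector, where [13] and [15] keep two bases and alternately adjust two weight vectors. The base passes unchanged from one phase to the next.
- The counting argument is a sum of two inequalities per bidder (Lemma 4.2). It replaces the common transversal and the path decompositions of [6]. The same lemma supplies the augmenting paths and justifies the reports of infeasibility, so no initial solution is needed.
- Each exchange occurs at equal prices, so the new base is automatically of maximum price. The analysis in [6] of the arcs created by an exchange is unnecessary, as are its negative cycle criterion and its modified costs.

The individual tools are known. Passing to a dual matroid is a standard device. The bid is that of D. P. Bertsekas [1], with a maximum base repaired by one exchange as in [13]. The recent approximation algorithms of C.-C. Huang and Y. Kobayashi [10] and T. Terao [14] likewise evict a cheapest element of a circuit. Counting free vertices by comparison with the previous phase goes back to Gabow and R. E. Tarjan [7] and to [12], and the use of maximum bases as certificates to A. Frank [5]. Our price update is a global update in the sense of A. V. Goldberg and R. Kennedy [9], and the choice of a path with fewest arcs comes from [11]. The contribution here is the one-matroid treatment and the proof it permits. Only elementary matroid theory and Dijkstra's algorithm are assumed.

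Sections 2 and 3 contain the preliminaries and the reformulation. Section 4 proves the comparison lemma. The algorithm is given in Sections 5 and 6, and its running time in Section 7.

## 2. Preliminaries on Matroids

Let $\mathcal M$ be a matroid on $E$ with closure function $\mathrm{cl}$ (see [16]). For a base $B$ and $e\notin B$, let $C(B|e)$ be the unique circuit in $B+e$. For $f\in B$, the set $B+e-f$ is a base if and only if $f\in C(B|e)$. Each element of a circuit lies in the closure of the others.

For $p:E\to\mathbf R$ we write $p(X)=\sum_{e\in X}p(e)$. A base is *$p$-maximum* if it maximizes this sum among all bases. We recall the classical criterion, with its proof.

**Lemma 2.1:** *A base $B$ is $p$-maximum if and only if $p(f)\ge p(e)$ for all $e\notin B$ and $f\in C(B|e)$.*

**Proof:** A violating pair gives the better base $B+e-f$. Conversely, suppose the condition holds, and put $E_\lambda=\{e\mid p(e)\ge\lambda\}$. Then $E_\lambda\subseteq\mathrm{cl}(B\cap E_\lambda)$, so $|Y\cap E_\lambda|\le|B\cap E_\lambda|$ for every base $Y$ and every $\lambda$. Hence, for each $k$, the $k$-th largest value of $p$ on $Y$ is at most that on $B$. □

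## 3. The Problem and Its One-Matroid Form

Let $G=(V^+,V^-;A)$ be a bipartite graph with $n$ vertices and no parallel arcs. Let $\mathcal M^+$ and $\mathcal M^-$ be matroids of rank $r\ge1$ on $V^+$ and $V^-$. Let $c:A\to\mathbf Z$ satisfy $|c(a)|\le C$, where $C\ge1$ is an integer. For a matching $M$, denote its sets of left and right end-vertices by $\partial^+M$ and $\partial^-M$. We call $M$ an *$r$-independent assignment* if these sets are bases of $\mathcal M^+$ and $\mathcal M^-$, and we seek one of minimum cost. As in [6], an arithmetic operation or an independence test takes one step.

Call the elements of $E=V^+\cup V^-$ *items*, and let $\mathcal M$ be the direct sum of $\mathcal M^-$ and the dual of $\mathcal M^+$. Its bases are the sets
$$(V^+-B^+)\cup B^-\qquad(B^+\text{ a base of }\mathcal M^+,\ B^-\text{ a base of }\mathcal M^-).\tag{3.1}$$
Every base has $|V^+|$ items, of which exactly $r$ lie in $V^-$. From now on, bases, circuits and closures refer to $\mathcal M$.

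Each vertex $i\in V^+$ also acts as a *bidder*. Its cost $c(i,e)$ for an item $e$ is the arc cost if $(i,e)\in A$, is $0$ if $e=i$, and is $+\infty$ otherwise. Thus a bidder buys itself in order to stay unmatched.

An *allocation* $x$ gives distinct items $x_i$ to some of the bidders $i$, so that each $c(i,x_i)$ is finite and the items given lie in a base. It is *complete* if every bidder receives an item. Its image is then a base, and its cost is $c(x)=\sum_i c(i,x_i)$.

**Lemma 3.1:**

(i) *The rule $M=\{(i,x_i)\mid x_i\in V^-\}$ is a cost-preserving bijection from complete allocations to $r$-independent assignments.*

(ii) *For any two allocations $x$ and $y$, at most $2r$ bidders receive an item in both and have $x_i\ne y_i$.*

**Proof:** Give each bidder its partner in a matching $M$, or itself if it is unmatched. The items given form the set $(V^+-\partial^+M)\cup\partial^-M$, so (i) follows from (3.1). If $x_i\ne y_i$, then one of these two items lies in $V^-$. Each allocation uses at most $r$ items of $V^-$, which proves (ii). □

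## 4. Approximate Optimality

Given *prices* $p:E\to\mathbf R$, put $c_p(i,e)=c(i,e)+p(e)$. An item minimizing $c_p(i,\cdot)$ is a *best item* for $i$.

A *state* $(p,B,x)$ consists of prices $p$, a base $B$, and an allocation $x$ with image in $B$. Bidder $i$ is the *owner* of $x_i$. A bidder without an item is *free*, and an item of $B$ without an owner is *vacant*. The state is *complete* if $x$ is complete. It is *$\varepsilon$-optimal* if

(a) $B$ is $p$-maximum, and

(b) $c_p(i,x_i)\le c_p(i,e)+\varepsilon$ for every owner $i$ and every item $e$.

**Lemma 4.1:** *If $(p,B,x)$ is complete and $\varepsilon$-optimal with $\varepsilon<1/(2r)$, then $x$ has minimum cost.*

**Proof:** Let $y$ be a complete allocation with image $Y$. By (b) and Lemma 3.1(ii),
$$c(x)+p(B)\le c(y)+p(Y)+2r\varepsilon .$$
By (a), $p(Y)\le p(B)$. Hence $c(x)<c(y)+1$, and both costs are integers. □

The next lemma carries the whole quantitative argument.

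**Lemma 4.2:** *Let $(q,Y,y)$ be a complete $2\varepsilon$-optimal state and $(p,B,x)$ an $\varepsilon$-optimal state. Suppose that $d=p-q$ is zero on the vacant items of $(p,B,x)$. Then*
$$d(e)\le d(y_i)+2\varepsilon\quad\text{whenever $e$ is a best item for $i$ at prices $p$},\tag{4.1}$$
$$\sum_{i\text{ free in }x}d(y_i)\le 6r\varepsilon.\tag{4.2}$$

**Proof:** By (b) for the complete state, $c_q(i,y_i)\le c_q(i,e)+2\varepsilon$. If $e$ is a best item, adding $c_p(i,e)\le c_p(i,y_i)$ gives (4.1). If $e=x_i$, adding $c_p(i,x_i)\le c_p(i,y_i)+\varepsilon$ gives $d(x_i)\le d(y_i)+3\varepsilon$.

By (a) for both states, $p(Y)\le p(B)$ and $q(B)\le q(Y)$, so $d(Y)\le d(B)$. Since $x_i\neq y_i$ for at most $2r$ owners in $x$,
$$\sum_{\text{all }i}d(y_i)=d(Y)\le d(B)=\sum_{i\text{ not free}}d(x_i)\le\sum_{i\text{ not free}}d(y_i)+6r\varepsilon .$$
This is (4.2). □

## 5. The Scaling Framework

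Put $L=\lceil\sqrt r\,\rceil$. The operations Bid and Augment are defined in Section 6. A report of infeasibility stops the whole algorithm.

**Algorithm Assignment**

**Step 1:** Put $p\leftarrow0$ and $\varepsilon\leftarrow C$, and take any base $B$.

**Step 2:** Perform Refine.

**Step 3:** If $\varepsilon<1/(2r)$, output $x$. Otherwise put $\varepsilon\leftarrow\varepsilon/2$ and go to Step 2.

(End)

**Procedure Refine**

**Input:** $\varepsilon$, prices $p$, and a $p$-maximum base $B$.

**Output:** A complete $\varepsilon$-optimal state $(p,B,x)$, or a report of infeasibility.

**Step 1:** Put $q\leftarrow p$, and make all bidders free and unmarked. Below, $d$ always denotes the current value of $p-q$.

**Step 2:** While there is a free unmarked bidder $i$, choose a best item $e$ for $i$. If $d(e)<(L+2)\varepsilon$, perform Bid$(i,e)$. Otherwise mark $i$.

**Step 3:** If more than $6L$ bidders are marked, report infeasibility. Otherwise perform Augment$(i)$ for each marked bidder $i$ in turn.

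(End)

Neither operation lowers a price, so $d$ is nonnegative and nondecreasing during Refine. We shall show that both preserve the following condition, which holds after Step 1 of Refine:
$$(p,B,x)\text{ is $\varepsilon$-optimal, and $d$ is zero on the vacant items.}\tag{5.1}$$

## 6. The Two Operations

The first operation is applied to a free bidder $i$ and a best item $e$ for $i$.

**Procedure Bid$(i,e)$**

**Step 1:** Put $p(e)\leftarrow p(e)+\varepsilon$.

**Step 2:** If $e\notin B$, choose $f\in C(B|e)$ of least price. If this price is less than $p(e)$, put $B\leftarrow B+e-f$ and free the owner of $f$, if any.

**Step 3:** If now $e\in B$, free its owner, if any, and give $e$ to $i$.

(End)

**Lemma 6.1:** *Bid preserves* (5.1).

**Proof:** Imagine that $p(e)$ rises continuously. If $e\in B$, then $B$ gains as much as any base and stays maximum. If $e\notin B$, then by Lemma 2.1 the base stays maximum as long as $p(e)$ exceeds no other price in $C(B|e)$. Step 2 makes an exchange exactly when the rise passes the least such price $p(f)$. At the moment when $p(e)=p(f)$, the base $B+e-f$ is also maximum. It contains $e$, so it stays maximum for the rest of the rise. This proves (a).

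If $i$ receives $e$, then (b) holds for $i$ because $e$ was best before the rise. Every other remaining owner holds an item whose price is unchanged, so (b) persists for it. Finally, no item becomes vacant, and $e$ is not vacant afterwards. □

For the second operation we associate with a state an *auxiliary network* on the vertex set $E$. It has two kinds of arcs $(e,f)$, where $e\ne f$:

- if $e$ has an owner $j$ and $c(j,f)$ is finite, an *owner arc* of length $\ell(e,f)=c_p(j,f)-c_p(j,e)+\varepsilon$;
- if $e\notin B$ and $f\in C(B|e)$, an *exchange arc* of length $\ell(e,f)=p(f)-p(e)$.

No arc leaves a vacant item. By Lemma 2.1, the state is $\varepsilon$-optimal if and only if all lengths are nonnegative.

**Procedure Augment$(i)$**

**Step 1:** For each item $e$, let $\delta(e)$ be the smaller of $(6r+3)\varepsilon$ and the distance from $e$ to the set of vacant items. Put $p\leftarrow p+\delta$, and update the lengths.

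**Step 2:** Choose a best item $e_0$ for $i$. Among the paths of length zero from $e_0$ to a vacant item, find a path $P$ with fewest arcs. If there is none, report infeasibility.

**Step 3:** Make the following changes simultaneously. Give $e_0$ to $i$. For each owner arc $(e,f)$ of $P$, move the owner of $e$ to $f$. For each exchange arc $(e,f)$ of $P$, add $e$ to $B$ and remove $f$ from $B$.

(End)

**Lemma 6.2:** *Step 1 of Augment preserves* (5.1)*. So does Step 3, which makes $i$ an owner and frees no bidder.*

**Proof:** Step 1 changes $\ell(e,f)$ to $\ell(e,f)+\delta(f)-\delta(e)$. This is nonnegative by the triangle inequality, which survives truncation of the distances. Also, $\delta$ is zero on vacant items. This proves the first claim.

Let $B'$ be the set obtained from $B$ in Step 3. The exchange arcs of $P$ are vertex-disjoint, and each joins two items of equal price. Hence $|B'|=|B|$ and $p(B')=p(B)$. For (a), it therefore suffices to show that every removed item lies in $\mathrm{cl}(B')$.

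Order the removed items by decreasing price, breaking ties by their order along $P$, and use induction. Let $f$ be removed through the arc $(e,f)$, and let $g$ be another removed item in $C(B|e)$. Then $p(g)\ge p(e)=p(f)$. If equality holds, $(e,g)$ is an arc of length zero, so $g$ precedes $f$ on $P$, as $P$ has fewest arcs. In either case $g$ comes before $f$ in our order, and so $g\in\mathrm{cl}(B')$. The items of $C(B|e)$ that are not removed, including $e$, belong to $B'$. Thus $C(B|e)-f\subseteq\mathrm{cl}(B')$, whence $f\in\mathrm{cl}(B')$.

Every former owner of an item of $P$ moves to the next item of $P$. The items of $P$ that lie in $B'$ are precisely $e_0$ and the heads of the owner arcs of $P$, and each receives exactly one owner. So we obtain an allocation in $B'$, no bidder is freed, and no item becomes vacant. Finally, $i$ receives a best item, and each moved owner lowers its value of $c_p$ by $\varepsilon$. Hence (b) holds. □

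By Lemmas 6.1 and 6.2, Refine returns a complete $\varepsilon$-optimal state unless it reports infeasibility. It remains to justify such reports.

**Lemma 6.3:** *If an $r$-independent assignment exists, the algorithm never reports infeasibility.*

**Proof:** In each call of Refine there is a complete $2\varepsilon$-optimal state $(q,Y,y)$ with the initial prices $q$. In the first call any complete allocation provides one, because $q=0$, $\varepsilon=C$, and all finite costs lie in $[-C,C]$. In a later call we take the output of the preceding call. Thus Lemma 4.2 applies whenever (5.1) holds.

When bidder $i$ is marked, its chosen best item has $d(e)\ge(L+2)\varepsilon$. By (4.1), $d(y_i)\ge L\varepsilon$ from then on. All marked bidders are still free at the end of Step 2 of Refine. By (4.2), their number is at most $6r/L\le6L$.

Now consider Step 2 of Augment$(i)$. Since $i$ is free and $d\ge0$, (4.1) and (4.2) give
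$$\delta(e_0)\le d(e_0)\le d(y_i)+2\varepsilon\le(6r+2)\varepsilon .$$
So the distance of $e_0$ was not truncated in Step 1. Take a shortest path from $e_0$ to the vacant items for the old lengths. Each of its arcs had $\delta(e)=\ell(e,f)+\delta(f)$, and therefore has length zero now. □

## 7. The Complexity of the Algorithm

**Theorem 7.1** (Fujishige and Zhang [6]): *For the problem of Section 3, with independence oracles for $\mathcal M^+$ and $\mathcal M^-$, an optimal $r$-independent assignment can be found, or shown not to exist, in $O(\sqrt r\,n^2\log(2rC))$ time.*

(The factor $2$ in the logarithm matters only when $rC=1$.)

**Proof:** We use Algorithm Assignment. Its correctness follows from Lemmas 3.1, 4.1 and 6.1–6.3. It calls Refine $O(\log(2rC))$ times.

The initial base is found greedily with $n$ independence tests. By (3.1), checking whether $B+e-f$ is a base takes a cardinality check and at most two independence tests. Hence a circuit $C(B|e)$ is found in $O(n)$ time.

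Each bid on $e$ increases $d(e)$ by $\varepsilon$ from a value below $(L+2)\varepsilon$. Thus a call of Refine makes at most $(L+2)n$ bids. It also marks at most $n$ bidders. Each bid or marking takes $O(n)$ time, including the choice of a best item.

A call of Refine performs Augment at most $6L$ times. Each time it builds the auxiliary network, runs Dijkstra's algorithm backwards from the vacant items, and finds $P$ by breadth-first search on the arcs of length zero. All of this takes $O(n^2)$ time. So Refine takes $O(Ln^2)=O(\sqrt r\,n^2)$ time. □

The numbers involved stay short. A call of Refine raises each price by $O(r^{3/2}\varepsilon)$, so all prices are $O(r^{3/2}C)$. After $t$ halvings of $\varepsilon$ they are multiples of $2^{-t}$. Hence they have $O(\log(2rC))$ bits.

As noted in [6], the same result covers assignments of any prescribed size $k\ge1$ for matroids of rank at least $k$. One truncates both matroids to rank $k$ and applies Theorem 7.1 with $r=k$.
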